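# Second-Order Sharp Mean Estimation under Finite Covariance in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine to second order the minimax confidence radius for estimating a mean in $\mathbb R^d$ from $n$ observations with finite covariance. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of a covariance bound $\Sigma$, and put $L=\log(1/\delta)$. For fixed $d$ and $K$, and all $1\le L\le Kn$, the minimax radius $r_*$ at failure probability $\delta$ satisfies

$$n\log\Big(1+\frac{r_*^2}{\lambda_1}\Big)=2L-\log L-\sum_{j=2}^d\log\Big(1-\frac{\lambda_j}{\lambda_1}+\frac1L+\frac Ln\Big)+O_{d,K}(1),$$

uniformly in $\Sigma$. One weighted sample mean attains this radius for every $\Sigma$, without knowing $\Sigma$. In particular, the known relative excess $O_d(\log L/L+L/n)$ over the Gaussian radius improves to $L/(2n)+O_d(1/L+L^2/n^2)$. This settles the open question of how the spectrum enters at second order.

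## 1 INTRODUCTION

A finite covariance matrix is enough to estimate a mean at the sub-Gaussian rate [12]. In fixed dimension, even the Gaussian leading constant survives heavy tails [1]. That constant involves only the largest eigenvalue of the covariance. This raises a finer question: *what is the next term of the optimal confidence radius, and can it be attained when the covariance is unknown?*

Let $X_1,\dots,X_n$ be independent with common law $P$ on $\mathbb R^d$ and mean $\mu$. For a nonzero matrix $\Sigma\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, let $\mathcal P(\Sigma)$ be the set of laws whose covariance is at most $\Sigma$. Put $L=\log(1/\delta)$, and let $\mathcal Q_\delta(\Sigma)$ be the upper $\delta$-quantile of $\|Z\|$ for $Z\sim\mathcal N(0,\Sigma)$. For large $L$ and small $L/n$, Theorem 1 of [1] gives the confidence radius

$$\Big[1+C_d\Big(\frac{\log L}{L}+\frac Ln\Big)\Big]\frac{\mathcal Q_\delta(\Sigma)}{\sqrt n}.$$

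The eigenvalues $\lambda_2,\dots,\lambda_d$ change $\mathcal Q_\delta(\Sigma)$ by a relative amount $O_d(\log L/L)$. Their effect is therefore hidden in the remainder, and [1] leaves it as an open problem.

To see this effect, one must bound the failure probability up to a constant factor. The exponential Markov inequality already loses a factor $\sqrt L$. A union bound over the unknown scale and shape of the covariance loses further powers of $L$. Each loss is as large as the term we seek.

### 1.1 Main results

Define

$$T=T_{n,\delta}(\Sigma):=2L-\log L-\sum_{j=2}^d\log\Big(1-\frac{\lambda_j}{\lambda_1}+\frac1L+\frac Ln\Big).\tag{1}$$

**Theorem 1 (Second-order sharp mean estimation).** *Fix $d\ge1$ and $K\ge1$. There is a constant $C=C(d,K)$ with the following property. If $1\le L\le Kn$, the Borel estimator $\hat\mu$ of Section 2.1, which depends only on the sample and on $\delta$, satisfies*

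$$\mathbb P\Big\{\|\hat\mu-\mu\|^2>\lambda_1\big(e^{(T+C)/n}-1\big)\Big\}\le\delta$$

*for every nonzero $\Sigma\succeq0$ and every $P\in\mathcal P(\Sigma)$.*

No term of (1) can be improved, even by an estimator that knows $\Sigma$.

**Theorem 2 (Matching lower bound).** *There is $C=C(d,K)$ with the following property. Let $1\le L\le Kn$. If an estimator $\tilde\mu$ satisfies $\mathbb P\{\|\tilde\mu-\mu\|>r\}\le\delta$ for every $P\in\mathcal P(\Sigma)$, then*

$$r^2\ge\lambda_1\big(e^{(T-C)/n}-1\big).$$

Against the Gaussian benchmark, Theorem 1 takes the following form.

**Corollary 3.** *If $1\le L\le n$ and $P\in\mathcal P(\Sigma)$, then*

$$\mathbb P\Big\{\|\hat\mu-\mu\|>\Big[1+\frac{L}{2n}+C_d\Big(\frac1L+\frac{L^2}{n^2}\Big)\Big]\frac{\mathcal Q_\delta(\Sigma)}{\sqrt n}\Big\}\le\delta.$$

For a fixed $\Sigma$ whose top eigenvalue has multiplicity $k$,

$$T=2L-\log L+(k-1)\log\min\{L,n/L\}+O(1).$$

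Thus the multiplicity contributes as it does to a chi-square quantile until $L\asymp\sqrt n$. Beyond that point its contribution decreases, and it is bounded when $L\asymp n$.

### 1.2 Related work

On the line, Catoni [3] obtained the Gaussian leading constant for known variance, and Lee and Valiant [10] obtained it for unknown variance. Degenne and Mathieu [4] found the exponential form of the radius for $d=1$. In our normalization, they place $n\log(1+r_*^2/\lambda_1)$ between $2L-O(\sqrt L)$ and $2L+4\log n+O(1)$. Van Parys and Zwart [16] attain the corresponding exponent with an M-estimator when the variance is known.

For vectors, Lugosi and Mendelson [12] found the optimal order, and Lee and Valiant [11] found the sharp constant at very large effective dimension. Gupta, Hopkins and Price [7] improved on the Jung factor under a known covariance bound. Rubtsov [13] gives explicit finite-sample constants for a weighted mean with fitted scale. He also reports a first-order result for $d=o(L)$, and the announcement of a sharp constant in fixed dimension by Lee, Mathashery, Valiant and Wang. None of these results identifies the second-order term.

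The closest work is [1]. We take from it the quadratic likelihood, its dual weights, the covering by Hellinger cells, and the comparison of augmented moment matrices through matrix powers. Our estimating equations are a variant of the Student-$t$ likelihood equations [9]. They remove a total weight of about $L/3$ when $L\ll n$, as in [10, 13]. Recovering a square-root factor by a change of measure is classical; see [14].

### 1.3 Construction outline

The estimator is the mean of the reweighted sample that maximizes empirical likelihood with a penalty on the logarithm of the top covariance eigenvalue. If it makes a large error, we exhibit a positive quadratic polynomial $g$ with expectation one for which $\sum_i\log g(X_i)$ is large. This polynomial depends on the sample. However, the sum exceeds the critical level by a multiple of the squared distance from $g$ to a nonrandom function determined by the direction of the error. That surplus pays for the union bound over scale and shape. What remains is a sum over directions, which produces the spectral term in (1).

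Section 2 defines the estimator and states the maximal inequalities. Section 3 states the geometric bounds. Sections 4 and 5 prove the main results, and the appendices prove the lemmas.

## 2 LIKELIHOOD AND MAXIMAL INEQUALITIES

Constants $c,C>0$ depend only on $d$ and $K$ unless stated otherwise, and may change from line to line. We write $\hat E$ for the sample average and $Pg=\int g\,dP$. When $g$ has sample-dependent coefficients, they are held fixed in $Pg$.

For $0<t\le2Kn$, define $\theta_t>0$ by $\cosh\theta_t=e^{t/n}$. Given $\theta=\theta_t$, put

$$s=\log\cosh\theta=t/n,\qquad \rho=\sinh\theta,\qquad \chi=\tanh\theta,\qquad \gamma=\chi/\theta.$$

Then $\rho^2=e^{2t/n}-1$. Since $\theta$ is bounded, $\theta^2\asymp\rho^2\asymp\chi^2\asymp1-\gamma\asymp s$.

### 2.1 The estimating equations

Set

$$\ell=L-\tfrac12\log L,\qquad \kappa=\tfrac12\big(1-\tanh\theta_\ell/\theta_\ell\big)\in(0,\tfrac12).$$

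Call the sample *degenerate* if at least $(1-\kappa)n$ observations share one value. In that case, let $\hat\mu$ be this value. Otherwise choose $\hat\mu\in\mathbb R^d$, $\hat\sigma>0$ and $M\succeq0$ with $\operatorname{tr}M=1$ such that the functions

$$x=\frac{X-\hat\mu}{\hat\sigma},\qquad h=1-\kappa+\kappa\,x^\top Mx$$

of a point $X\in\mathbb R^d$ satisfy

$$\hat E[1/h]=1,\qquad \hat E[x/h]=0,\qquad \hat E[xx^\top/h]\preceq I.\tag{2}$$

Thus $\hat\mu$ is the sample mean with weights $1/h(X_i)$.

**Lemma 2.1 (Existence).** *For every nondegenerate sample, (2) has a solution. A solution can be selected in a Borel way.*

Our bounds hold for every solution. The equations are equivariant, so in the proof of the upper bound we assume $\mu=0$ and $\lambda_1=1$. The covariance $\Sigma_P$ of $P$ then satisfies $\Sigma_P\preceq\Sigma\preceq I$.

Put $\mathcal D=\hat E\log h=\hat E[\log h-1+1/h]\ge0$. Elementary comparisons with $\log h-1+1/h$ on $h\ge1/2$, together with (2), give

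$$\begin{gathered}\hat E(1-1/h)^2\le4\mathcal D,\qquad \hat E[(1-1/h)\log h]\le C\mathcal D,\\ n\hat E\log^2h\le C\big(n\mathcal D+(n\mathcal D)^2\big),\qquad \hat E[(1+\|x\|^2)/h]\le d+1.\end{gathered}\tag{3}$$

### 2.2 Calibration under finite covariance

Regard polynomials as functions on the support of $P$. Let $\mathcal G$ be the set of nonnegative polynomials $g$ of degree at most two with $Pg=1$. It is a compact convex subset of a space of dimension at most $p=(d+1)(d+2)/2$. Following [1], consider the quadratic likelihood

$$\Lambda=\max_{g\in\mathcal G}\hat E\log g.$$

The first bound is a version of Lemma 2.4 of [1]. We use it only to localize.

**Lemma 2.2.** *For $u\ge1$, $\ \mathbb P\{n\Lambda\ge u\}\le Cu^pe^{-u}$.*

The second bound replaces $u^p$ by $u^{-1/2}$ in the presence of a penalty. Let $\Delta(a,a')=|a-a'|/(a+a')=\tanh(\frac12|\log(a/a')|)$, a metric on $(0,\infty)$.

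**Lemma 2.3 (Penalized maximal inequality).** *Let $0<b\le1$ and $B\ge0$. Fix continuous functions $g_0>0$ and $0\le\phi\le1/b$. Let $\mathcal H\subset\mathcal G$ be closed and convex, and suppose that every $g\in\mathcal H$ satisfies $g\ge b\max\{1,g_0\}$ and $nP(g\phi)\ge B$. For $u\ge1$, the probability that some $g\in\mathcal H$ satisfies both*

$$n\hat E\log g\ge u+bn\hat E[\Delta(g,g_0)^2+\phi]\qquad\text{and}\qquad n\hat E\log^2g\le u/b$$

*is at most $Cu^{-1/2}e^{-u-cB}$. Here $c$ and $C$ depend only on $d$ and $b$.*

The proofs are in Appendices A and B.

## 3 GEOMETRIC LOWER BOUNDS FOR THE QUADRATIC LIKELIHOOD

Fix $\theta$, and suppose that the sample is nondegenerate and $\|\hat\mu\|\ge\rho$. Define

$$\omega=-\frac{\hat\mu}{\|\hat\mu\|},\qquad \alpha=\frac{\rho}{\|\hat\mu\|}\in(0,1],\qquad m=\frac{\|\hat\mu\|}{\hat\sigma}=\chi e^{\zeta},\qquad \eta^2=1-\omega^\top M\omega.$$

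Here $\zeta$ compares the fitted scale with the size of the error, and $\eta\ge0$ measures the misalignment of $M$ and $\omega$. In these parameters,

$$x=e^\zeta\big(\chi\omega+\alpha X/\cosh\theta\big).\tag{4}$$

**Lemma 3.1 (Global bound).** *Let $\theta=\theta_\ell$ and $0<\zeta_0\le1$. Suppose that $\|\hat\mu\|\ge\rho$, and that either the sample is degenerate or $|\zeta|\ge\zeta_0$. Then $n\Lambda\ge(1+c)\ell$, where $c=c(K,\zeta_0)>0$.*

For small $\zeta$ we need an explicit polynomial. Put $\xi=m\langle\omega,x\rangle$ and $y=\theta(1+\|x\|)$.

**Lemma 3.2 (Local bound).** *There is $\zeta_0=\zeta_0(d,K)\in(0,\frac12]$ with the following property. Let $\ell\le t\le\ell+\sqrt\ell$ and $\theta=\theta_t$. Suppose that the sample is nondegenerate, $\|\hat\mu\|\ge\rho$ and $|\zeta|\le2\zeta_0$. Then there is a quadratic polynomial $g$ such that*

- *(a) $n\hat E\log g\ge t-C+c(n\mathcal D+t\zeta^2+ns^2\eta^2)$;*
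- *(b) $1-Pg\ge cs(1-\alpha^2\omega^\top\Sigma_P\omega)$;*
- *(c) $g\ge c_0(1+\xi^2)$ for a constant $c_0>0$, and $|g-1|\le C(y+y^2)$;*
- *(d) $|g-q_\zeta(\xi)|\le C|h-1|+C\theta^3\eta(1+\|x\|)(1+|\xi|)$.*

*Here $(q_\zeta)$ is a nonrandom family of quadratic polynomials in one variable. Their coefficients are bounded by $C$ and are $C$-Lipschitz in $\zeta$. The constant coefficient is $C\theta^2$-Lipschitz.*

Any function with the bounds in (c) satisfies

$$|\log g|\le C\log(1+y)\le C\big(|\log h|+y/\sqrt h\big),\qquad\text{where }\ \hat E[y^2/h]\le Cs\ \text{ by (3).}\tag{5}$$

The last lemma counts the directions in which an error is likely. For a unit vector $f$ and $\theta=\theta_t$, put

$$x_f=\chi+\frac{\langle f,X\rangle}{\cosh\theta},\qquad \mathcal E(f)=t\,f^\top(I-\Sigma_P)f+ns^2P(|x_f|-1)^2.$$

Also put

$$\nu_j(t)=1-\lambda_j+\frac1t+\frac tn,\qquad \Psi(t)=t^{-1/2}e^{-t}\prod_{j=2}^d\nu_j(t)^{-1/2}.$$

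**Lemma 3.3 (Sum over directions).** *Let $1\le t\le2Kn$ and $a>0$. If $\mathcal N$ is a $t^{-1/2}$-separated set of unit vectors, then*

$$\sum_{f\in\mathcal N}e^{-a\mathcal E(f)}\le C(d,K,a)\prod_{j=2}^d\nu_j(t)^{-1/2}.$$

The proofs are in Appendices C–E.

## 4 THE STATISTICAL GUARANTEE

**Proposition 4.1.** *There is $\ell_0=\ell_0(d,K)$ such that, if $\ell\ge\ell_0$ and $\ell\le t\le\ell+\sqrt\ell$, then*

$$\mathbb P\{\|\hat\mu\|^2>e^{2t/n}-1\}\le C\Psi(t).$$

*Proof.* Let $\theta=\theta_t$, and take $\ell_0$ large.

**1. Localization.** Since $\nu_j(t)\le C$, Lemma 2.2 gives $\mathbb P\{n\Lambda>t+\sqrt t\}\le C\Psi(t)$. It therefore suffices to consider samples with $\|\hat\mu\|>\rho$ and $n\Lambda\le t+\sqrt t$.

Take $\zeta_0$ from Lemma 3.2. By Lemma 3.1, such a sample is nondegenerate, and the value of $|\zeta|$ computed with $\theta_\ell$ is below $\zeta_0$. Passing from $\theta_\ell$ to $\theta_t$ changes $\zeta$ by $\log(\tanh\theta_t/\tanh\theta_\ell)\le\frac12\log(t/\ell)\le\zeta_0$. Hence Lemma 3.2 supplies a polynomial $g$.

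**2. Normalization.** Put

$$g^+=g+\|X\|^2/n,\qquad z=Pg^+,\qquad \tilde g=g^+/z\in\mathcal G,$$

and let $\Gamma=n\mathcal D+t\zeta^2+ns^2\eta^2+n(1-Pg)$. Since $-n\log z\ge n(1-Pg)-d$, part (a) gives

$$n\hat E\log\tilde g\ge t-C+c\Gamma.\tag{6}$$

The left side is at most $n\Lambda$, so $\Gamma\le C\sqrt t$. Part (b) gives

$$t(1-\alpha)+t\,\omega^\top(I-\Sigma_P)\omega\le C\Gamma.\tag{7}$$

In particular $\alpha\ge1/2$. By (4), $\|X\|\le C(1+\|x\|)$, so $g^+$ also has the bounds in (c). Moreover $c_0\le z\le1+d$ and $n|z-1|\le d+\Gamma$. Now (3) and (5) give

$$n\hat E\log^2\tilde g\le C(\Gamma+\Gamma^2+t)\le Ct.\tag{8}$$

**3. Comparison with a nonrandom function.** Let $\mathcal N$ be a maximal $t^{-1/2}$-separated set of unit vectors. For $f\in\mathcal N$, define

$$\xi_f=\chi x_f,\qquad g_f=\max\{q_0(\xi_f),c_0\},\qquad \phi_f=\frac{s^2(|x_f|-1)^2}{1+\xi_f^2}\le C.$$

Choose $f\in\mathcal N$ with $\|f-\omega\|\le t^{-1/2}$, and put $U=(|\zeta|+1-\alpha+t^{-1/2})\,y$. By (4),

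$$\theta|x_f-\langle\omega,x\rangle|+|\xi_f-\xi|+\|X\|/\sqrt n\le CU.$$

The Lipschitz bounds in Lemma 3.2 then give $|q_\zeta(\xi)-q_0(\xi_f)|\le CU(1+|\xi|+U)$. Since $g^+\ge g\ge c_0(1+\xi^2)$, part (d) yields

$$\Delta(g^+,g_f)\le\min\Big\{1,\frac{|g^+-q_0(\xi_f)|}{g}\Big\}\le C\big(|h-1|+s\eta(1+\|x\|)+U\big).$$

The same bound holds for $\sqrt{\phi_f}$. Indeed, the compression of $M$ to $\omega^\perp$ has trace $\eta^2$, so $|\langle\omega,x\rangle|$ is within $2\eta\|x\|$ of $(x^\top Mx)^{1/2}$. The latter is within $|h-1|/\kappa$ of $1$, and $\kappa\asymp s$.

We now sum over the sample. By (3), at most $16n\mathcal D$ observations have $h>2$, and each contributes a bounded amount to $\Delta^2+\phi_f$. Over the other observations, $\sum(h-1)^2\le16n\mathcal D$ and $\sum(1+\|x\|^2)\le2(d+1)n$. Also $\Delta(\tilde g,g^+)\le|z-1|$. Together with (7), these bounds give

$$t\,f^\top(I-\Sigma_P)f+n\hat E[\Delta(\tilde g,g_f)^2+\phi_f]\le C(1+\Gamma).\tag{9}$$

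Finally, (4) and $\alpha\ge1/2$ give $|\xi_f|\le C(1+|\xi|+\|X\|/\sqrt n)$. Hence $\tilde g\ge c_1(1+\xi_f^2)$ for a constant $c_1>0$.

**4. The union bound.** Let $\mathcal H_f$ consist of the members of $\mathcal G$ that are at least $c_1(1+\xi_f^2)$. For a small constant $b$, it satisfies the hypotheses of Lemma 2.3 with $g_0=g_f$, $\phi=\phi_f$ and $B=c_1ns^2P(|x_f|-1)^2$. After decreasing $b$, relations (6), (8) and (9) show that $\tilde g\in\mathcal H_f$ satisfies both inequalities of that lemma with

$$u=t-C+b\,t\,f^\top(I-\Sigma_P)f\ge t/2.$$

For each $f$, this has probability at most $Ct^{-1/2}e^{-t-c\mathcal E(f)}$. Lemma 3.3 completes the proof. $\square$

### 4.1 Proof of Theorem 1

For $L/2\le t\le2L$, each ratio $\nu_j(t)/\nu_j(L)$ lies in $[1/2,2]$. Hence

$$\Psi(t)\asymp\delta\,e^{T/2-t}.\tag{10}$$

Also $\ell-\frac d2\log(2+K)\le T/2\le\ell+\frac d2\log L$. Put $t=(T+C_1)/2$, with $C_1$ so large that $t\ge\ell$ and that (10) makes the bound of Proposition 4.1 at most $\delta$. For $L\ge L_0(d,K)$, all the range conditions on $\ell$ and $t$ hold, and the theorem follows.

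Suppose now that $L<L_0$, so that $\kappa\le C/n$. Put $e=1-(1-\kappa)/h$ for a nondegenerate sample and $e=\mathbf 1\{X\ne\hat\mu\}$ for a degenerate one. In both cases $0\le e\le1$, $\hat Ee\le\kappa$ and $\hat E[(1-e)(X-\hat\mu)]=0$. With $\bar X=\hat EX$, it follows that

$$\|\hat\mu-\bar X\|^2=\frac{\|\hat E[e(X-\bar X)]\|^2}{(1-\hat Ee)^2}\le4\kappa\,\hat E\|X-\bar X\|^2.$$

A similar comparison appears in [13]. Thus $\mathbb E\|\hat\mu\|^2\le C/n$. Since $T\ge-C$ and $\delta\ge e^{-L_0}$, Markov's inequality proves the theorem after enlarging its constant. $\square$

## 5 SHARPNESS

Assume $\Sigma=\operatorname{diag}(1,\lambda_2,\dots,\lambda_d)$. Let $Y=\sum_{j\ge2}\lambda_jG_j^2$, with independent standard normal variables $G_j$. For $J\ge1$, restricting to $G_j^2\le J/d$ gives

$$\mathbb E[e^{Y/2};Y\le J]\ge\prod_{j\ge2}\int_{u^2\le J/d}e^{-(1-\lambda_j)u^2/2}\frac{du}{\sqrt{2\pi}}\ge c\prod_{j\ge2}\Big(1-\lambda_j+\frac1J\Big)^{-1/2}.\tag{11}$$

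Write $\operatorname{kl}(q\|q')$ for the relative entropy between the laws on $\{-1,1\}$ with means $q$ and $q'$.

**Proposition 5.1.** *There are constants $t_0$ and $C_0$ such that, if $t_0\le t\le2Kn$ and $r^2\le e^{2t/n}-1-C_0/n$, then every estimator satisfies*

$$\sup_{P\in\mathcal P(\Sigma)}\mathbb P\{\|\tilde\mu-\mu\|>r\}\ge c\Psi(t).$$

*Proof.* **1. The family.** With $\theta=\theta_t$, put

$$w=\min\Big\{\frac{\chi(1-\chi)}8,\frac1{n\chi^3}\Big\},\qquad J=n\chi w,\qquad a^{-2}=1-(\chi-2w)^2.$$

For large $t_0$, we have $nw\ge J\ge1$ and $1/J\le C(1/t+t/n)$.

Let $X=(a\sigma,X')$. Here $\sigma\in\{-1,1\}$ has mean $m$ with $\chi-2w\le|m|\le\chi+w$, and $X'$ is an independent Gaussian vector with mean $\mu'$ and covariance $\operatorname{diag}(\lambda_2,\dots,\lambda_d)$. These laws belong to $\mathcal P(\Sigma)$. Give $m$ the uniform prior, of density $1/(6w)$, and independently give $\mu'$ the uniform prior on a large cube.

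By sufficiency, $\tilde\mu$ may be taken to be a randomized function of the sample means $(\bar\sigma,\bar X')$. The vector $b=\mu'-\bar X'$ is symmetric and independent of $\mu'$, and $n\|b\|^2$ has the law of $Y$.

**2. Reflection.** Fix the data $(\bar\sigma,\bar X')$ with $\bar\sigma=q$ and $|q|\le w$. For $v\in[\chi-w,\chi]$, pair the parameters $(q+v,\bar X'+b)$ and $(q-v,\bar X'-b)$. If $a^2v^2+\|b\|^2>r^2$, the corresponding means are more than $2r$ apart, so the estimator fails for one of them.

For each $b$, both $\bar X'\pm b$ lie in the cube for a set of values of $\bar X'$ whose relative volume tends to one as the cube grows. The worst-case failure probability is therefore at least

$$\frac1{6w}\sum_{|q|\le w}\int_{\chi-w}^{\chi}\min_\pm\mathbb P_{q\pm v}\{\bar\sigma=q\}\;\mathbb P\{a^2v^2+Y/n>r^2\}\,dv.\tag{12}$$

The sum runs over the possible values of $\bar\sigma$ and has at least $nw/2$ terms.

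**3. Evaluation.** Stirling's formula gives $\mathbb P_m\{\bar\sigma=q\}\ge cn^{-1/2}e^{-n\operatorname{kl}(q\|m)}$. Moreover,

$$\operatorname{kl}(q\|q\pm v)=\int_0^v\frac{u\,du}{1-(q\pm u)^2}\le-\tfrac12\log(1-v^2)+C\chi^3w,$$

and $n\chi^3w\le1$. Substitute $z=n(\chi^2-v^2)/(1-\chi^2)$. Its range contains $[0,J]$. On that range, $z^2/n\le Cn\chi^2w^2\le C$ and $|dz/dv|\le Cn\chi$. Hence

$$(1-v^2)^{n/2}=e^{-t}(1+z/n)^{n/2}\ge ce^{-t+z/2},\qquad a^2v^2\ge\frac{v^2}{1-\chi^2}-C\chi^3w\ge\rho^2-\frac{z+C}n.$$

For large $C_0$, the event $Y>z-1$ implies $a^2v^2+Y/n>r^2$. Thus (12) is at least

$$\frac{c\,e^{-t}}{\chi\sqrt n}\int_0^Je^{z/2}\,\mathbb P\{Y>z-1\}\,dz\ge ct^{-1/2}e^{-t}\,\mathbb E[e^{Y/2};Y\le J].$$

By (11), this is at least $c\Psi(t)$. $\square$

### 5.1 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* For bounded $L$, the claim is trivial once $C\ge T$. Otherwise take $t=(T-C_2)/2$, with $C_2$ chosen by (10) so that $c\Psi(t)>\delta$. Proposition 5.1 forces

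$$r^2>e^{2t/n}-1-C_0/n\ge e^{(2t-C_0)/n}-1.\qquad\square$$

*Proof of Corollary 3.* Take $K=1$. For $t\ge1$, conditioning on $Y$ and using (11) gives

$$\mathbb P\{\|Z\|^2>2t\}\ge ct^{-1/2}e^{-t}\,\mathbb E[e^{Y/2};Y\le t]\ge c\Psi(t).$$

As in the preceding proof, $\mathcal Q_\delta(\Sigma)^2\ge T-C$. The first coordinate of $Z$ gives $\mathcal Q_\delta(\Sigma)^2\ge cL$. The exponent $u=(T+C)/n$ of Theorem 1, which we may take positive, therefore satisfies

$$u\le(1+C/L)\,\mathcal Q_\delta(\Sigma)^2/n,\qquad u\le(2L+C\sqrt L)/n.$$

Now use $\sqrt{e^u-1}\le\sqrt u\,(1+u/4+Cu^2)$ for bounded $u$, and $\sqrt L/n\le1/L+L^2/n^2$. $\square$

## 6 CONCLUSION

In fixed dimension, formula (1) gives the minimax radius up to a bounded additive error in $T$, from constant confidence to exponentially small failure probabilities. Not knowing the covariance costs nothing at this precision.

We have not determined the bounded term. In particular, the other question raised in [1], whether the Gaussian radius is asymptotically attainable at a fixed $\delta$, is not answered here. Our constants also depend on $d$, and we make no claim for growing dimension.

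## A EXISTENCE OF THE ESTIMATOR

*Proof of Lemma 2.1.* For positive weights $W_i$ with sum one, let $\Sigma_W$ be the weighted covariance of the sample. We minimize

$$-\frac1n\sum_i\log W_i+\kappa\log\|\Sigma_W\|_{\rm op}.$$

This objective tends to infinity at the boundary of the simplex. That is clear at a boundary point with nonzero covariance. At any other boundary point, the weight concentrates on one sample value. If $\epsilon$ is the weight away from that value, then $\|\Sigma_W\|_{\rm op}$ is at least a sample-dependent multiple of $\epsilon$. The objective is then at least $(q-\kappa)\log(1/\epsilon)-O(1)$, where $q>\kappa$ is the fraction of observations with a different value.

So a minimizer exists. Let $\hat\mu$ be its weighted mean and $\hat\sigma^2=\|\Sigma_W\|_{\rm op}$. Write $\|\Sigma_W\|_{\rm op}$ as the maximum of $\operatorname{tr}(M\Sigma_W)$ over $M\succeq0$ with trace one. Danskin's formula and the minimax theorem give a maximizing $M$ for which $-1/(nW_i)+\kappa x_i^\top Mx_i$ does not depend on $i$. Averaging with weights $W_i$ shows that the common value is $\kappa-1$. Hence $W_i=1/(nh(X_i))$, which gives (2).

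For fixed $\kappa$, the set of pairs consisting of a sample and a solution is semialgebraic. It has a semialgebraic section [5, Chapter 6], and such a section is Borel. $\square$

## B PROOFS OF THE MAXIMAL INEQUALITIES

### B.1 Cells

Put $\mathsf d(g,g')^2=nP(\sqrt g-\sqrt{g'})^2$, a jointly convex function. A *cell* is a compact convex subset of $\mathcal G$ of diameter at most $2$.

A compact convex set $\mathcal B\subset\mathcal G$ of diameter at most $2R$, with $R\ge1$, is covered by $(4R)^{2p}$ cells contained in $\mathcal B$. The argument is that of [1, Lemma C.2]. Take points $g_k\in\mathcal B$ at mutual distances greater than one, and let $\tau=(4R)^{-2}$. By convexity, $(1-\tau)g_k+\tau\mathcal B$ lies in $\mathcal B$ and within distance $1/2$ of $g_k$. These sets are disjoint, so comparing volumes bounds their number by $\tau^{-p}$. The unit balls of $\mathcal B$ around a maximal family form the cover.

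In a cell, choose a basis $(g_k)$ of its linear span, consisting of members of the cell, with maximal absolute determinant. This is a barycentric spanner [2]. By Cramer's rule, each member is $g=\sum a_kg_k$ with $|a_k|\le1$. Integration gives $\sum a_k=1$.

Let $\bar g$ be the average of the $g_k$. Put $r_k=g_k/\bar g-1$, with $r_k=0$ where $\bar g=0$, and let $\tilde P$ be the law with density $\bar g$ relative to $P$. Then

$$g=\bar g\Big(1+\sum_ka_kr_k\Big),\qquad |r_k|\le p,\qquad \tilde Pr_k=0,\qquad n\tilde Pr_k^2\le(1+\sqrt p)^2\mathsf d(g_k,\bar g)^2\le C.\tag{13}$$

Let $Z=\sum_k|n\hat Er_k|$. Every member of the cell satisfies $n\hat E\log g\le n\hat E\log\bar g+Z$. By (13), $e^{2Z}$ has expectation at most $C$ under $\tilde P^{\otimes n}$. Hence

$$\mathbb P\{n\hat E\log\bar g+2Z\ge u\}\le Ce^{-u}.\tag{14}$$

### B.2 Proof of Lemma 2.2

Let $R=2+\sqrt{3u}$, and cover $\{g\in\mathcal G:\mathsf d(g,1)\le R\}$ by $Cu^p$ cells. Suppose that $n\Lambda\ge u$. If a maximizer lies in this ball, the event in (14) occurs for some cell.

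Otherwise, concavity along the segment from $1$ to the maximizer gives $g$ with $\mathsf d(g,1)=R$ and $\hat E\log g\ge0$. Its cell has $\mathsf d(\bar g,1)^2\ge3u$. For that cell, either the event in (14) occurs or $n\hat E\log\bar g\ge-u$. The latter has probability at most $e^{u/2}(P\sqrt{\bar g})^n\le e^{-u}$. Summing over the cells proves the lemma. $\square$

### B.3 Proof of Lemma 2.3

We use Esseen's inequality [6]. If $\psi_1,\dots,\psi_n,\psi,\psi'$ are independent and identically distributed, then

$$\sup_a\mathbb P\Big\{a\le\sum_i\psi_i\le a+1\Big\}\le C\big(n\,\mathbb E\min\{1,(\psi-\psi')^2\}\big)^{-1/2},$$

with a universal constant $C$.

Fix a cell contained in $\mathcal H$. Put $\varphi=b(\frac12\Delta(\bar g,g_0)^2+\phi)\in[0,2]$ and $\Pi=n\tilde P\varphi$. Since $\bar g\ge bg_0$,

$$\Pi\ge bB+c\,\mathsf d(\bar g,g_0)^2.$$

We claim that the event of the lemma, restricted to this cell, has probability at most $Cu^{-1/2}e^{-u-c\Pi}$. This suffices. Indeed, the members of $\mathcal H$ with $j-1\le\mathsf d(g,g_0)\le j$ are covered by $(4j)^{2p}$ cells, each with $\mathsf d(\bar g,g_0)\ge j-3$, and the resulting series over $j\ge1$ converges.

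By (13), $\Delta(g,g_0)^2\ge\frac12\Delta(\bar g,g_0)^2-p\sum r_k^2$. The event therefore implies $n\hat E\psi\ge u$ for one of the at most $2^p$ functions

$$\psi=\log\bar g+R-\varphi,\qquad R=\sum_k\pm r_k+p\sum_kr_k^2.$$

Fix one of them. The function $R$ is bounded, and $n|\tilde PR|+n\tilde PR^2\le C$. For $a\in\{1,2\}$, the inequality $2e^{a(R-\varphi)}\le e^{2aR}+e^{-2a\varphi}$ gives

$$\big(\tilde Pe^{a(R-\varphi)}\big)^n\le Ce^{-c\Pi}.\tag{15}$$

Let $Y=1-1/\bar g$, which is bounded and centered under $\tilde P$, and let $V=n\tilde PY^2$. A small constant $\epsilon>0$ is chosen in the second case below.

*Case 1: $V\ge\epsilon u$.* Let $P^\psi$ be the law with density proportional to $e^\psi$ relative to $P$. Its density relative to $\tilde P$ is bounded below. Let $A=n\,\mathbb E\min\{1,(\psi-\psi')^2\}$, computed for two independent points from $P^\psi$. Since $|Y-Y'|\le b^{-1}\min\{1,|\log\bar g-\log\bar g'|\}$,

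$$\epsilon u\le V\le C(A+1+\Pi)\le C(1+A)(1+\Pi).$$

By Esseen's inequality, under $P^\psi$ the sum $n\hat E\psi$ falls in any unit interval with probability at most $C\sqrt{(1+\Pi)/u}$. Change measure and sum over the intervals $[u+j,u+j+1]$. This gives

$$\mathbb P\{n\hat E\psi\ge u\}\le C(Pe^\psi)^ne^{-u}\sqrt{(1+\Pi)/u}.$$

The claim follows from (15) with $a=1$.

*Case 2: $V<\epsilon u$.* Every member of the cell satisfies, pointwise,

$$\log g\le\sum_ka_kr_k+Y+4p^2Y^2+2|Y|\,|\log g|.$$

For $Y\le1/2$, this follows from (13) and $-\log(1-Y)\le Y+Y^2$. For $Y>1/2$, it follows from $|\sum a_kr_k|\le p^2$. On the event of the lemma, Cauchy–Schwarz now gives

$$u\le Z+n\hat EY+4p^2n\hat EY^2+2\sqrt{n\hat EY^2\cdot u/b}.$$

Choose $\epsilon$ so that the last two terms total at most $u/2$ whenever $n\hat EY^2\le2\epsilon u$. The event then implies

$$\mathcal A=\{n\hat EY^2>2\epsilon u\}\cup\{Z+n\hat EY\ge u/2\}.$$

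Chebyshev's inequality gives $\tilde P^{\otimes n}(\mathcal A)\le C/u$. By a change of measure and Cauchy–Schwarz,

$$\mathbb P\{n\hat E\psi\ge u,\ \mathcal A\}\le e^{-u}\big(\tilde Pe^{2(R-\varphi)}\big)^{n/2}\,\tilde P^{\otimes n}(\mathcal A)^{1/2}.$$

The claim follows from (15) with $a=2$. $\square$

## C A SCALAR INEQUALITY

For $\zeta\in\mathbb R$, define $D>0$, $w$ and $N$ by

$$\cosh D=\cosh\theta\cosh\zeta,\qquad w=\frac{dD}{d\zeta}=\frac{\tanh\zeta}{\tanh D},\qquad N=\zeta-\gamma wD.$$

Then $1-w^2=\rho^2/\sinh^2D$ and $dw/d\zeta=(1-w^2)\coth D$. So $\zeta\mapsto w$ is an increasing bijection onto $(-1,1)$. Put

$$F(w)=\operatorname{kl}(\gamma w\|w)-N.$$

We need Lazarević's inequality $\sinh^3\theta\ge\theta^3\cosh\theta$, that is,

$$\gamma^3\ge1-\chi^2.\tag{16}$$

It holds because $\sinh\theta/\cosh^{1/3}\theta$ has derivative $\frac23\cosh^{2/3}\theta+\frac13\cosh^{-4/3}\theta\ge1$.

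**Lemma C.1.**

*(i) We have $\zeta wD\ge\zeta^2$ and $|wD-\zeta|\le Cs|\zeta|$. The function $N$ is odd and increasing in $\zeta$, and $N\asymp s\zeta^3$ on $[0,1]$.*

*(ii) If $0<\zeta_0\le1$ and $\zeta\ge\zeta_0$, then $F(w)\ge c(K,\zeta_0)\,s$.*

*Proof.* (i) Differentiating $D/\sinh D=\int_0^\infty(\tau^2+2\tau\cosh D+1)^{-1}d\tau$ with respect to $\cosh D$ gives

$$\frac{D\coth D-1}{\sinh^2D}=k(\cosh D),\qquad k(z):=\int_0^\infty\frac{2\tau\,d\tau}{(\tau^2+2\tau z+1)^2}.$$

On $[1,\infty)$, the function $k$ is positive and bounded, with a continuous negative derivative. Now

$$\frac{d(wD)}{d\zeta}=w^2+(1-w^2)D\coth D=1+\rho^2k(\cosh D),$$

and this equals $1/\gamma$ at $\zeta=0$. Hence $dN/d\zeta=\gamma\rho^2[k(\cosh\theta)-k(\cosh\theta\cosh\zeta)]$. These two formulas give (i).

(ii) We show that $F$ is convex on $[0,1)$. In this proof, put $u=1-w^2$ and $z=\tanh\zeta$. Then

$$z=\frac{\rho w}{\sqrt{\rho^2+u}},\qquad \frac{d\zeta}{dw}=\frac{\rho}{u\sqrt{\rho^2+u}},\qquad 1-z^2=\frac{u\cosh^2\theta}{\rho^2+u}.$$

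With primes denoting derivatives in $w$, we have $N''=(1-\gamma w^2)\zeta''-3\gamma w\zeta'$. Direct differentiation gives

$$u^2N''=z\big[2(1-\gamma)-(\gamma-1+\chi^2)(1-z^2)\big],\qquad u^2\frac{d^2}{dw^2}\operatorname{kl}(\gamma w\|w)=2(1-\gamma)-\frac{(1-\gamma^2)u}{1-\gamma^2w^2}.$$

Let $A=\theta^{-2}-\rho^{-2}>0$ and $B=(\gamma-1+\chi^2)/(1-\gamma)$. Then

$$\frac{u}{1-\gamma^2w^2}=\frac{1-z^2}{1-Az^2},\qquad 1-A=\frac{1-\gamma^2}{\chi^2}>0,\qquad (1+B)(1-A)=1+\gamma.$$

Therefore

$$\frac{u^2F''}{(1-\gamma)(1-z^2)}=\frac2{1+z}+Bz-\frac{1+\gamma}{1-Az^2}=(1-z)\Big[\frac1{1+z}-B+\frac{(B-\gamma)(1+z)}{1-Az^2}\Big].$$

Inequality (16) is equivalent to $B-\gamma\ge\gamma^2$. For $z\ge0$, the bracket is thus at least

$$\frac1{1+z}-\gamma+\gamma^2z=\frac{(1-\gamma)(1-\gamma z)+\gamma^2z^2}{1+z}.$$

Hence $F''\ge(1-\gamma)\gamma^2z^2(1-z)^2/u^2\ge0$.

For $\zeta\in[\zeta_0/2,\zeta_0]$, both $u$ and $dw/d\zeta$ are of order $\theta^2$, with constants depending on $K$ and $\zeta_0$. So $F''\ge c\theta^{-2}$ on a $w$-interval of length at least $c\theta^2$. Since $F(0)=F'(0)=0$, integrating twice proves (ii). $\square$

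## D PROOFS OF THE GEOMETRIC BOUNDS

### D.1 Moment matrices

Put $v=(1,x^\top)^\top$, with its first coordinate indexed by $0$. Let $\beta=e^{2\zeta-2s}$ and

$$S=\begin{pmatrix}1&m\omega^\top\\ m\omega&\beta I+m^2\omega\omega^\top\end{pmatrix}.$$

By (4),

$$P[vv^\top]=S-\operatorname{diag}\big(0,\beta(I-\alpha^2\Sigma_P)\big).\tag{17}$$

For $0\le\kappa'<1$, let $H=\operatorname{diag}(1-\kappa',\kappa'M)$ and $h'=v^\top Hv$. Equations (2) give $\hat E[vv^\top/h]\preceq I$ and $\hat E[x^\top Mx/h]=1$. Hence $\hat E[h'/h]=1=\operatorname{tr}H$.

Hansen's inequality [8] states that $V^\top R^\tau V\preceq(V^\top RV)^\tau$ for a contraction $V$, a matrix $R\succeq0$ and $0<\tau\le1$. Apply it to the matrix $V$ with rows $v(X_i)^\top/\sqrt{nh(X_i)}$, and use the operator monotonicity of the power $\tau$ [15, Chapter V]. If $r$ is positive on the sample and $\hat E[r\,vv^\top/h]\preceq S'$ with $S'\succ0$, we obtain

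$$\hat E[r^\tau h'/h]\le\operatorname{tr}\big(H(S')^\tau\big),\qquad \hat E[(h'/h)\log r]\le\operatorname{tr}(H\log S').\tag{18}$$

The second inequality is the derivative of the first at $\tau=0$, where both sides equal one.

On the plane spanned by $(1,0)$ and $(0,\omega)$, the matrix $S$ has determinant $\beta$ and trace $1+e^{2\zeta}=2\sqrt\beta\cosh D$. Its eigenvalues there are $\sqrt\beta e^{\pm D}$. Since $\cosh D-w\sinh D=\beta^{-1/2}$, the vector $(1,0)$ has squared eigencoordinates $(1\mp w)/2$. On the orthogonal complement, $S=\beta I$. With $a=\operatorname{artanh}w$, it follows that

$$(S^\tau)_{00}=e^{\tau(\zeta-s)}\frac{\cosh(a-\tau D)}{\cosh a},\tag{19}$$

$$-\operatorname{tr}(H\log S)=s-\zeta+(1-2\kappa')wD+\kappa'\eta^2(s-\zeta+wD).\tag{20}$$

The last factor equals $-(\log S)_{00}$, which is nonnegative by Jensen's inequality.

### D.2 Proof of Lemma 3.1

Here $1-2\kappa=\gamma$ and $ns=\ell$. We first construct dual weights, as in [1, Lemma 2.1]. Let $\bar v=(1,X^\top)^\top$, and let $A$ maximize $\hat E\log(\bar v^\top A\bar v)$ over $A\succeq0$ with trace one. Put $\pi=1/(\bar v^\top A\bar v)$. The first-order condition and $P[\bar v^\top A\bar v]\le1$ give

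$$\hat E[\pi\bar v\bar v^\top]\preceq I,\qquad -\hat E\log\pi\le\Lambda.\tag{21}$$

Suppose that the sample is nondegenerate. By (4) and $\alpha\le1$, we have $\hat E[\pi vv^\top]\preceq S$. So (18) applies with $r=\pi h$ and $S'=S$. Its second inequality with $\kappa'=\kappa$ gives

$$\Lambda-\mathcal D\ge s-N.\tag{22}$$

By Lemma C.1(i), this settles the case $\zeta\le-\zeta_0$.

Let $\zeta\ge\zeta_0$. The first inequality in (18) with $\kappa'=0$, followed by Jensen's inequality and (19), gives

$$\tau\Lambda+(1-\tau)\mathcal D\ge\tau(s-\zeta)+\log\frac{\cosh a}{\cosh(a-\tau D)}.$$

Choose $\tau>0$ with $a-\tau D=\operatorname{artanh}(\gamma w)$. Then $\tau\le1$, because $1-\gamma\le\chi^2\le\rho^2$ by (16), and hence

$$\sinh(\tau D)=\frac{(1-\gamma)w}{\sqrt{(1-w^2)(1-\gamma^2w^2)}}\le\frac{\rho}{\sqrt{1-w^2}}=\sinh D.$$

Add $(1-\tau)$ times (22), and use the identity

$$\operatorname{kl}(\tanh a'\|\tanh a)=(a'-a)\tanh a'+\log(\cosh a/\cosh a').\tag{23}$$

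The result is $\Lambda\ge s+F(w)$. Lemma C.1(ii) settles this case.

Finally, suppose that the sample is degenerate. Let $q\ge1-\kappa$ be the frequency of $\hat\mu$, and let $\pi_0=\hat E[\pi\mathbf 1\{X=\hat\mu\}]$. By (21), $\hat E\pi\le1$ and $\pi_0\le1/(1+\rho^2)=1-\chi^2<1-\kappa$. The log-sum inequality gives

$$\Lambda\ge\operatorname{kl}(2q-1\|2\pi_0-1)\ge\operatorname{kl}(\gamma\|1-2\chi^2).$$

By (23), and (19) at $\tau=1$, we have $s+F(w)=\operatorname{kl}(\gamma w\|\tanh(a-D))$. Since $\sinh D=\rho\cosh a$, the second argument tends to $(1-\rho^2)/(1+\rho^2)=1-2\chi^2$ as $w\uparrow1$. Thus $\Lambda\ge s+\lim_{w\uparrow1}F(w)\ge(1+c)s$. $\square$

### D.3 Proof of Lemma 3.2

Let $\kappa'=\kappa(1-\epsilon\zeta)$, where $0<\epsilon\le1/4$ is chosen below. Then $\kappa'\asymp\theta^2$. Define

$$G=\int_0^\infty(S+\tau I)^{-1}H(S+\tau I)^{-1}d\tau,\qquad g=v^\top Gv.$$

The matrix $G$ is the gradient at $S$ of the concave function $S'\mapsto\operatorname{tr}(H\log S')$ [15, Chapter V], and $\operatorname{tr}(GS)=\operatorname{tr}H=1$.

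*Pointwise bounds.* Put $R_\tau=(1+\tau)(\beta+\tau)+\tau m^2$. Solving the linear system gives

$$(S+\tau I)^{-1}v=\Big(a_\tau,\frac{x-b_\tau\omega}{\beta+\tau}\Big),\qquad a_\tau=\frac{\beta+m^2+\tau-\xi}{R_\tau},\qquad b_\tau=m\,\frac{\beta+\tau+\tau\xi}{R_\tau}.$$

Therefore

$$g=(1-\kappa')\int_0^\infty a_\tau^2\,d\tau+\kappa'\int_0^\infty\frac{x^\top Mx-2b_\tau\omega^\top Mx+b_\tau^2(1-\eta^2)}{(\beta+\tau)^2}\,d\tau.\tag{24}$$

The pair $(m^2,\beta)$ lies in a fixed compact subset of $[0,\infty)\times(0,\infty)$, and $|b_\tau|\le C\theta(1+|\xi|)$.

The first integral is a quadratic form in $(1,\xi)$. It is uniformly positive definite, because $1/R_\tau$ and $\tau/R_\tau$ are linearly independent functions of $\tau$. Its coefficients are smooth in $(m^2,\beta)$, and its constant term is $1$ when $m=0$. The second term of (24) lies in $[0,Cy^2]$. This proves (c).

It also shows that the lower right block of $G$ is at least $cm^2\omega\omega^\top$. With (17) and $\operatorname{tr}(GS)=1$, this proves (b).

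Define $q_\zeta(\xi)$ by replacing the numerator in (24) with $1-2b_\tau\xi/m+b_\tau^2$. Part (d) follows from

$$\kappa(x^\top Mx-1)=h-1,\qquad |\omega^\top Mx-\xi/m|=|\omega^\top(I-M)x|\le\eta\|x\|.$$

The coefficients of $q_\zeta$ are smooth in $(m^2,\kappa',\beta)$. The constant coefficient equals $1$ for every $\beta$ when $m^2=\kappa'=0$. Since $m^2$, $\kappa'$ and their $\zeta$-derivatives are $O(\theta^2)$, the Lipschitz bounds follow. All constants so far are independent of $\epsilon$ and $\zeta_0$.

*Proof of (a).* Apply the second inequality of (18) with $r=h'/g$ and $S'=\hat E[r\,vv^\top/h]+\iota I$, where $\iota>0$. Bound $\operatorname{tr}(H\log S')$ by its tangent at $S$. As $\iota\downarrow0$, we have $\operatorname{tr}(G(S'-S))\to\hat E[h'/h]-1=0$. Hence

$$\hat E[(h'/h)\log(g/h')]\ge-\operatorname{tr}(H\log S).$$

By (20), the right side equals

$$s-N+(1-2\kappa-\gamma)wD+2\epsilon\kappa\zeta wD+\kappa'\eta^2(s-\zeta+wD).$$

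The quantity $\gamma$ is a Lipschitz function of $s\in[0,2K]$, so $|1-2\kappa-\gamma|\le C(t-\ell)/n\le C\sqrt{s/n}$. For small $\zeta_0$, Lemma C.1(i) now gives

$$\hat E[(h'/h)\log(g/h')]\ge s+2\epsilon\kappa\zeta^2+cs^2\eta^2-Cs|\zeta|^3-C|\zeta|\sqrt{s/n}.\tag{25}$$

Since $h'/h=1-\epsilon\zeta(1-1/h)$,

$$\hat E\log g=\hat E\log h'+\hat E[(h'/h)\log(g/h')]+\epsilon\zeta\,\hat E[(1-1/h)\log(g/h')].$$

For the first term, use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with $\hat E(1-1/h)=0$ and (3). This gives $\hat E\log h'\ge\frac34\mathcal D$.

For the last term, use $|\log h'|\le C|\log h|$, (3), (5) and Cauchy–Schwarz. Its absolute value is at most

$$C\epsilon|\zeta|\big(\mathcal D+\sqrt{s\mathcal D}\big)\le\big(C\epsilon+\tfrac14\big)\mathcal D+C\epsilon^2s\zeta^2.$$

Choose $\epsilon$ so that $C\epsilon\le1/4$ and $C\epsilon^2s\le\epsilon\kappa/2$. Then choose $\zeta_0$ so that $Cs|\zeta|^3\le\epsilon\kappa\zeta^2/2$ in (25). Finally, $C|\zeta|\sqrt{s/n}\le\epsilon\kappa\zeta^2/2+C'/n$. Altogether,

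$$\hat E\log g\ge s+\tfrac14\mathcal D+\tfrac12\epsilon\kappa\zeta^2+cs^2\eta^2-C'/n,$$

which is (a). $\square$

## E PROOF OF THE SUM OVER DIRECTIONS

*Proof of Lemma 3.3.* For an integer $j\ge1$, let $\mathcal S_j=\{f:\mathcal E(f)\le j\}$ and $\epsilon^2=j/(ns^2)$.

**1. The level set has boundedly many clusters.** Take any $k=2^{d+1}+1$ points $f_1,\dots,f_k$ of $\mathcal S_j$. Let $\sigma_i\in\{-1,1\}$ be the sign of $x_{f_i}$, so that $\|x_{f_i}-\sigma_i\|_{L^2(P)}\le\epsilon$. These signs partition $\mathbb R^d$ into at most $2^k$ sets. Call such a set heavy if its probability is at least $A\epsilon^2$, where $A=A(d)$ is large.

On a heavy set, the conditional mean of $x_{f_i}$ is within $A^{-1/2}$ of $\sigma_i$. Form the matrix of these conditional means, with rows indexed by $i$ and columns by the heavy sets. It has rank at most $d+1$, because the $x_{f_i}$ are affine functions. For large $A$, every minor of order $d+2$ of the corresponding sign matrix is therefore an integer of absolute value less than one. So the sign matrix also has rank at most $d+1$, and it has at most $2^{d+1}$ distinct rows.

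Two of the points, say $f$ and $f'$, thus have equal signs outside a set of probability at most $2^kA\epsilon^2$. Hence $\|x_f-x_{f'}\|_{L^2(P)}\le C\epsilon$, and

$$\|f-f'\|^2=\cosh^2\theta\,\|x_f-x_{f'}\|_{L^2(P)}^2+(f-f')^\top(I-\Sigma_P)(f-f')\le C\epsilon^2+4j/t\le C\epsilon^2.$$

It follows that $\mathcal S_j$ is covered by $2^{d+1}$ balls of radius $C\epsilon$.

**2. Counting within a cluster.** Use an eigenbasis of $\Sigma$, and write $f_i$ for the coordinates of $f$. Every $f\in\mathcal S_j$ satisfies $(1-\lambda_i)f_i^2\le f^\top(I-\Sigma_P)f\le j/t$. Within one ball, $\sqrt t\,f_i$ therefore ranges over an interval of length at most

$$C\sqrt j\,\min\{\sqrt t,\ s^{-1/2},\ (1-\lambda_i)^{-1/2}\}\le C\sqrt{j/\nu_i(t)}.$$

The sphere is covered by the $2d$ sets $\{\pm f_l\ge d^{-1/2}\}$. On each of them, deleting coordinate $l$ shrinks distances by at most a constant factor. Since $\mathcal N$ is $t^{-1/2}$-separated and $\nu_1(t)\le\nu_l(t)\le C$,

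$$|\mathcal N\cap\mathcal S_j|\le C\sum_{l=1}^d\prod_{i\ne l}\sqrt{j/\nu_i(t)}\le Cj^{d/2}\prod_{i=2}^d\nu_i(t)^{-1/2}.$$

Multiplying by $e^{-a(j-1)}$ and summing over $j$ proves the lemma. $\square$
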